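# Time-optimal null control of fractional diffusion: a sharp threshold for the bang-bang principle set by the boundary values of the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We steer the Caputo diffusion equation of order $\alpha\in(0,1)$ to zero in least time, on a smooth bounded domain $O$ with the Dirichlet condition. The control acts on all of $O$ and satisfies $|u|\le1$ pointwise. The initial state $X_0\ne0$ is continuous on $\overline O$ but need not vanish on $\partial O$. We prove that the minimal time is at least
$$T_\partial=\Big(\frac{\max_{\partial O}|X_0|}{\kappa\,\Gamma(1-\alpha)}\Big)^{1/\alpha},$$
where $\kappa>1$ is explicit and depends only on $\alpha$. If the inequality is strict, the maximum principle holds and the optimal control is unique and bang-bang. This is the case on an open dense subset of $C(\overline O)$. However, equality holds on a nonempty open subset of $C^2(\overline O)$. On that subset the maximum principle fails, optimal controls are not unique, and one of them satisfies $|u|<1$ almost everywhere. Thus, unlike for the heat equation, the bang-bang principle fails for some polynomial initial states, for every $\alpha$ and every such domain. Whenever equality holds, all optimal controls obey an explicit self-similar boundary layer law.

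## 1. Introduction

Let $O\subset\mathbb R^n$ be a bounded connected open set with smooth boundary, and let $\alpha\in(0,1)$. Consider the fractional diffusion equation
$$\begin{cases}{}^{\rm C}{\rm D}^\alpha_{0+}[X](t)+AX(t)=u(t),\quad t\in(0,T],\\ X(0)=X_0\in C(\overline O),\end{cases}\tag{1.1}$$
where $A=-\Delta$ on $L^2(O)$ with the Dirichlet condition. We study the problem
$$\textbf{(TP)}\qquad \text{minimize }T>0\text{ subject to (1.1)},\quad |u(t,x)|\le1,\quad X(T)=0,$$
and denote the minimal time by $T^*$. The initial state may be nonzero on $\partial O$, and nothing is required after time $T$.

Oh and Moon [15] give a maximum principle for Caputo evolution equations with the constraint $(X_0,X(T))\in\mathsf F_0\times\mathsf F_T$, under a finite codimensionality assumption. For a semilinear version of (1.1) with finitely many linear constraints at each endpoint, they deduce a bang-bang law [15, Proposition 4.1]. Problem **(TP)** arises when both sets shrink to points, the running cost is one, and the horizon is free. Their assumption then fails, because the reachable set is compact in $L^2(O)$. The same obstacle applies to the general theory in [11].

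We ask whether the bang-bang law survives, and whether the answer can depend on the *initial* constraint. For the heat equation it cannot: the time-optimal null control with pointwise bounds is unique and bang-bang for every nonzero initial state in $L^2(O)$ [1, Section 5]. But (1.1) has memory. Its free solution satisfies
$$AX(T)=\frac{T^{-\alpha}}{\Gamma(1-\alpha)}X_0+\text{a function vanishing on }\partial O .$$
The boundary values of $X_0$ are therefore still present at time $T$, and the control must remove them in the last instants. We determine exactly how much a bounded control can remove.

For fractional diffusion, approximate controllability was proved in [6], and the impossibility of reaching permanent rest in [12]. The closest recent work is by Chorfi, Et-tahri and Maniar [3]. They show that the terminal value zero can be reached from every state when the control acts on all of $O$, and not when the control region avoids a nonempty open subset of $O$. This is why we control the whole domain. Their controls are bounded in time but have no prescribed bound. Time-optimal control of finite-dimensional fractional systems is treated in [14]. To our knowledge, neither the bang-bang principle nor its failure was known for **(TP)**.

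The contributions are the following.

(a) We prove $T^*\ge T_\partial$. The bound is attained for every domain and all nonzero $C^2$ boundary values.

(b) When $T^*>T_\partial$, we prove the maximum principle, uniqueness and the bang-bang property. When $T^*=T_\partial$, we find a law satisfied by every optimal control near $\{T^*\}\times\partial O$.

(c) We show that the first case is generic in $C(\overline O)$, while all three of its conclusions fail on a nonempty open subset of $C^2(\overline O)$.

The proofs use several earlier ideas.

(i) Duality in $L^1$, and the danger that a multiplier concentrates at the final time, are familiar from [5, 20]. We locate the threshold for this concentration. The resulting alternative resembles the one for Hardy's inequality in [2].

(ii) The invertibility of the fractional solution operator onto $D(A)$, and unique continuation through analyticity in time, go back to [16]; see also [4].

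(iii) To prove that the boundary profile switches only once, we use Kanter's factorization [8] in the manner of Simon [17, 18].

Section 2 states the problem, Section 3 the main results, and Section 4 gives examples. Section 5 contains the proofs and Section 6 concludes. The appendices prove the supporting lemmas.

## 2. Notation and problem statement

### 2.1. Notation

Put $\nu=\alpha/2$. Throughout, $\tau$ stands for $t^\nu$. We write $\|\cdot\|_p$ for $L^p$ norms, $\langle\cdot,\cdot\rangle$ for the integral pairing, and $\|f\|_\partial=\max_{\partial O}|f|$.

Let $d(x)$ be the distance to $\partial O$ and $\mathbf n$ the inward unit normal. Fix $r_0>0$ such that $x=\sigma+r\mathbf n(\sigma)$, with $(\sigma,r)\in\partial O\times[0,r_0]$, gives smooth coordinates near $\partial O$. Their Jacobian is one at $r=0$. If $n=1$, surface measure is counting measure.

In terms of Mittag-Leffler functions [9], set
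$$S(t)=E_\alpha(-t^\alpha A),\qquad K(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A),\qquad Q(t)=AK(t)=-S'(t).$$
For $f\in L^\infty(O)$, define $[f]=\sup_{t>0}t^{1-\nu}\|Q(t)f\|_\infty$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *In the operator norms of $L^1(O)$ and $L^\infty(O)$, for $t>0$,*
$$\|S(t)\|+t^\alpha\|AS(t)\|+t^{1-\alpha}\|K(t)\|+t\|Q(t)\|+t^{1+\alpha}\|AQ(t)\|\le C,\tag{2.1}$$
*and these operators are analytic in $t$. Moreover:*

*(i) $|Q(t)f(x)|\le Ct^{-1-\nu}d(x)\|f\|_\infty$.*

*(ii) $AS(t)=c_tI-B(t)$, where $c_t=t^{-\alpha}/\Gamma(1-\alpha)$ and $\|AB(t)\|\le Ct^{-2\alpha}$. In particular, $B(t)$ maps $L^\infty(O)$ boundedly into $\{f\in C^1(\overline O):f|_{\partial O}=0\}$.*

*(iii) If $f$ is Lipschitz and vanishes on $\partial O$, then $[f]\le C\|\nabla f\|_\infty$.*

### 2.2. Problem statement

A control $u\in L^\infty((0,T)\times O)$ is *admissible* if $|u|\le1$ a.e., and *bang-bang* if $|u|=1$ a.e. The mild solution of (1.1) is
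$$X(t)=S(t)X_0+\int_0^tK(t-s)u(s)\,ds.$$
Thus $T^*$ is the infimum of those $T>0$ for which an admissible control gives $X(T)=0$.

**Definition 1.** An optimal control $u$ *satisfies the maximum principle* if there is $\psi\in L^1(O)$ such that $P(t)=Q(T^*-t)\psi$ is a nonzero element of $L^1((0,T^*)\times O)$ and $uP=|P|$ a.e.

Here $P$ is the mild solution of the adjoint equation ${}^{\rm RL}{\rm D}^\alpha_{T^*-}[P]+AP=0$ with generalized terminal datum $A\psi$. This includes the $L^2(O)$ terminal data used in [15].

Define
$$q(y)=\frac2\alpha\int_0^\infty\xi^2E_{\alpha,\alpha}(-\xi^2)\sin(y\xi)\,d\xi,\qquad \kappa=\int_0^\infty|q(y)|\,dy,$$
and
$$T_\partial=\Big(\frac{\|X_0\|_\partial}{\kappa\,\Gamma(1-\alpha)}\Big)^{1/\alpha}.$$

**Lemma 2.2.** *The function $q$ is integrable on $(0,\infty)$, with integral one. There is $y_\alpha\in(0,\infty)$ such that $q>0$ a.e. on $(0,y_\alpha)$ and $q<0$ a.e. on $(y_\alpha,\infty)$. In particular, $\kappa>1$.*

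The proof is in Appendix C. We put $V=1$ on $(0,y_\alpha)$ and $V=-1$ on $(y_\alpha,\infty)$.

## 3. Statement of main results: a threshold for the maximum principle of (TP)

**Theorem 3.1.** *Let $0\ne X_0\in C(\overline O)$. Then $0<T^*<\infty$, an optimal control exists, and the following hold.*

*(i) **Lower bound:** $T^*\ge T_\partial$.*

*(ii) **Above the threshold:** If $T^*>T_\partial$, the optimal control $u$ is unique and satisfies the maximum principle with $P\neq0$ a.e. In particular, $u=\operatorname{sgn}P$ is bang-bang.*

*(iii) **At the threshold:** Suppose $T^*=T_\partial$ and let $u$ be any optimal control. Set $\hat u(t,\sigma,y)=u(T^*-t,\sigma+yt^{\alpha/2}\mathbf n(\sigma))$ if $yt^{\alpha/2}<r_0$, and $\hat u=0$ otherwise. Then, for every Borel set $\omega\subset\partial O$,*
$$\lim_{\epsilon\downarrow0}\frac1{|\log\epsilon|}\int_\epsilon^{T^*}\!\!\int_\omega\int_0^\infty\big|\hat u+V(y)\operatorname{sgn}X_0(\sigma)\big|\,|q(y)|\,dy\,d\sigma\,\frac{dt}t=\kappa\int_\omega\Big(1-\frac{|X_0|}{\|X_0\|_\partial}\Big)d\sigma,\tag{3.1}$$
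*where $\operatorname{sgn}0=1$.*

**Theorem 3.2.** *(i) The nonzero initial states with $T^*>T_\partial$ form an open dense subset of $C(\overline O)$.*

*(ii) Let $0\ne b_0\in C^2(\partial O)$. There are $\Lambda\ge1$ and an open set $\mathcal N\subset C^2(\overline O)$, containing a function with boundary values $b_0$, such that the following hold for every $X_0\in\mathcal N$:*

- *$T^*=T_\partial$;*
- *some optimal control satisfies*
$$|u(t,x)|\le\tfrac12\big(1+e^{-\Lambda(T^*-t)^{\alpha/2}}\big)<1\quad\text{a.e.};\tag{3.2}$$
- *the convex set of optimal controls is infinite-dimensional;*
- *no optimal control satisfies the maximum principle.*

**Remark 3.1.** (i) The threshold does not depend on the geometry of $O$ or on the interior values of $X_0$. It tends to zero as $\alpha\uparrow1$.

(ii) For the control in (3.2), the relation $uP=|P|$ forces $P=0$ for any measurable $P$. A larger class of adjoint states would therefore not restore the maximum principle for it.

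(iii) If $|X_0|$ is constant on $\partial O$, the right side of (3.1) vanishes. Every optimal control then approaches the same profile in logarithmic mean. The profile opposes $X_0$ at full strength where $d(x)<y_\alpha(T^*-t)^{\alpha/2}$, and has the other sign beyond this surface.

## 4. Examples: constant and polynomial initial states

Let $e_1>0$ be the first eigenfunction of $A$, with eigenvalue $\mu_1$.

**Proposition 4.1.** *Let $0\neq X_0\in C(\overline O)$. The optimal control is unique and bang-bang if $X_0$ vanishes on $\partial O$, or if*
$$\kappa\,|\langle X_0,e_1\rangle|>\|X_0\|_\partial\,\langle1,e_1\rangle.\tag{4.1}$$
*This includes all nonzero constants. Both conclusions fail for some polynomials, and for some $X_0\in C^2(\overline O)$ equal to one on $\partial O$.*

*Proof.* If $X_0$ vanishes on $\partial O$, then $T_\partial=0<T^*$.

In general, put $E=E_\alpha(-\mu_1(T^*)^\alpha)$. Pairing $X(T^*)=0$ with $e_1$ gives
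$$\mu_1E\,|\langle X_0,e_1\rangle|\le(1-E)\langle1,e_1\rangle.$$
We use the bound $E_\alpha(-z)\ge(1+\Gamma(1-\alpha)z)^{-1}$ for $z\ge0$, which follows from [18, Theorem C] by taking Laplace transforms. It yields $|\langle X_0,e_1\rangle|\le\Gamma(1-\alpha)(T^*)^\alpha\langle1,e_1\rangle$. Hence (4.1) implies $T^*>T_\partial$, and Theorem 3.1(ii) applies.

The last assertion follows from Theorem 3.2(ii) with $b_0=1$, since polynomials are dense in $C^2(\overline O)$. $\square$

## 5. Proof of Theorems 3.1 and 3.2

The proof has seven steps.

1. We reverse time and construct a right inverse of the control map.
2. We show that an admissible control can cancel boundary values of $AX(T)$ of size at most $\kappa$.
3. We construct boundary layer controls that attain $\kappa$ without touching the constraint.
4. Above the threshold, these controls prevent concentration of the multiplier.
5. Unique continuation gives the bang-bang property.
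6. The lower bound gives genericity.
7. For thin layers, the unused part of the constraint absorbs all errors.

### 5.1. Reformulation, existence and a corrector

We say that $w\in L^\infty((0,T)\times O)$ *produces* $g\in L^\infty(O)$ if $\int_0^TK(t)w(t)\,dt=A^{-1}g$. Equivalently,
$$\langle g,\psi\rangle=\int_0^T\langle w(t),Q(t)\psi\rangle\,dt\qquad\text{for all }\psi\in D(A).\tag{5.1}$$
If $\int_\epsilon^TQ(t)w(t)\,dt$ converges boundedly a.e. as $\epsilon\downarrow0$, then $w$ produces the limit.

With $w(t)=-u(T-t)$, the condition $X(T)=0$ says that $w$ produces
$$g_T:=AS(T)X_0=c_TX_0-B(T)X_0.$$
By Lemma 2.1, $g_T\in C(\overline O)$ and $g_T=c_TX_0$ on $\partial O$.

A time-independent control $h$ produces $(I-S(T))h$. By (2.1), both $\|S(T)\|$ and $\|g_T\|_\infty$ tend to zero as $T\to\infty$. So $h=(I-S(T))^{-1}g_T$ is admissible for large $T$, and $T^*<\infty$. A time-independent null control also appears in [3].

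We will use the following *closedness property*. Suppose $X_0^j\to X_0\ne0$ in $L^2(O)$, $T_j\to T<\infty$, and $X_0^j$ is steered to zero at time $T_j$ by an admissible control. Then $T>0$, because $\|S(T_j)X_0^j\|_2\le CT_j^\alpha$. A weak-$*$ limit of the reversed controls, extended by zero, then steers $X_0$ to zero at time $T$. Consequently $T^*$ is positive, attained, and lower semicontinuous in $X_0$.

**Lemma 5.1.** *For $T>0$ there is a linear map $L_T$ such that, for each $f\in L^\infty(O)$, the control $L_Tf$ produces $f$ and*
$$\|(L_Tf)(t)\|_\infty\le C\min\{\|f\|_\infty,\tau[f]\}+C_T\|f\|_\infty\mathbf 1_{(T/2,T)}(t).$$
*The constant $C_T$ is locally bounded in $T$.*

*Proof.* Let $a^{-1}=\int_0^\infty(t^\alpha E_{\alpha,\alpha}(-t^\alpha))^2\,dt/t$. The spectral theorem and scaling give the Calderón formula $a\int_0^\infty tQ(t)^2\,dt=I$, strongly in $L^2(O)$. Thus the control $a\,tQ(t)f$ produces $f-f^\sharp$, where
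$$f^\sharp=a\int_T^\infty tQ(t)^2f\,dt,\qquad\|Af^\sharp\|_\infty\le CT^{-\alpha}\|f\|_\infty.$$
This control is bounded by the first term of the claimed estimate.

By Lemma 2.1(ii), the operator $N_T=A(S(T/2)-S(T))$ on $L^\infty(O)$ is a compact perturbation of $(c_{T/2}-c_T)I$. It is injective because $z\mapsto E_\alpha(-z)$ is strictly decreasing. Hence it is invertible, and its inverse is continuous in $T$. The control $\mathbf 1_{(T/2,T)}N_T^{-1}Af^\sharp$ produces $f^\sharp$. We take $L_Tf$ to be the sum of the two controls. $\square$

### 5.2. Proof of Theorem 3.1(i) and (iii): a boundary identity

Let $Q_0(t)$ be the analogue of $Q(t)$ on the half-line $(0,\infty)$. By Appendix B,
$$Q_0(t)f(r)=\frac1{t\tau}\int_0^\infty\Big[k\Big(\frac{r-s}\tau\Big)-k\Big(\frac{r+s}\tau\Big)\Big]f(s)\,ds,\qquad\hat k(\xi)=\xi^2E_{\alpha,\alpha}(-\xi^2).\tag{5.2}$$
Fix a smooth cutoff $0\le\eta\le1$, equal to one near zero and supported in $[0,r_0)$. For $b\in C^2(\partial O)$, define
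$$(J_bf)(\sigma+r\mathbf n(\sigma))=b(\sigma)\eta(r)f(r),$$
extended by zero to $O$, and put $D_b(t)=Q(t)J_b-J_bQ_0(t)$. Lemma B.2 gives, for $t\le T$,
$$\|D_b(t)f\|_p\le Ct^{\nu-1}\|f\|_p\quad(p=1,\infty),\qquad\|AD_b(t)f\|_\infty\le Ct^{-\nu-1}\|f\|_\infty.\tag{5.3}$$

Fix $0\le\phi\in C_c^\infty(0,1)$ with integral one. Put $\phi_s=s^{-1}\phi(\cdot/s)$ and $\mu(t,s)=\min\{\tau^2/s^2,\,s/\tau\}$. Lemma B.1 gives
$$\|Q_0(t)\phi_s\|_1\le C\frac{\mu(t,s)}t,\qquad\int_0^\infty Q_0(t)\phi_s\,\frac{ds}s=\frac\nu{t\tau}\,q(\cdot/\tau).\tag{5.4}$$

**Lemma 5.2.** *Let $w$ produce $g\in C(\overline O)$. Put $\hat w(t,\sigma,y)=w(t,\sigma+y\tau\mathbf n(\sigma))$ if $y\tau<r_0$, and $\hat w=0$ otherwise. For every $b\in L^1(\partial O)$,*
$$\int_{\partial O}bg\,d\sigma=\lim_{\epsilon\downarrow0}\frac1{|\log\epsilon|}\int_\epsilon^T\!\!\int_{\partial O}\int_0^\infty b(\sigma)q(y)\hat w(t,\sigma,y)\,dy\,d\sigma\,\frac{dt}t.\tag{5.5}$$

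*Proof.* For small $\epsilon$, the averages in (5.5) are bounded by $C\|b\|_{L^1(\partial O)}$. By density we may assume $b\in C^2(\partial O)$.

For $s<1$, let $\psi_s=J_b\phi_s\in D(A)$. Then $\|A\psi_s\|_1\le Cs^{-2}$ and $\|d\,\psi_s\|_1\le Cs$. The identity $Q(t)\psi_s=K(t)A\psi_s$ and the dual form of Lemma 2.1(i) give $\|Q(t)\psi_s\|_1\le C\mu/t$. Together with (5.3) and (5.4), this yields
$$\|D_b(t)\phi_s\|_1\le Ct^{-1}\min\{\tau,\mu\}\le Ct^{-1}(\tau\mu)^{1/2}.$$
The last expression is integrable over $(0,T)\times(0,1)$ with respect to $dt\,ds/s$.

Put $\delta=\epsilon^\nu$ and integrate (5.1) in $s$. We obtain
$$\int_\delta^1\langle g,\psi_s\rangle\frac{ds}s=\int_0^T\!\!\int_\delta^1\langle w(t),J_bQ_0(t)\phi_s\rangle\frac{ds}s\,dt+O(1).$$
Replace the region of integration by $(\epsilon,T)\times(0,\infty)$. The symmetric difference of the two regions lies in
$$\{\tau\le\delta\le s\}\cup\{s\le\delta\le\tau\}\cup\{t\le T,\ s\ge1\}.$$
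The integral of $\mu\,\frac{dt}t\frac{ds}s$ over this set is bounded independently of $\delta$. Hence, by (5.4),
$$\int_\delta^1\langle g,\psi_s\rangle\frac{ds}s=\nu\int_\epsilon^T\big\langle w(t),J_b[\tau^{-1}q(\cdot/\tau)]\big\rangle\frac{dt}t+O(1).$$

As $s\downarrow0$, $\langle g,\psi_s\rangle\to\int_{\partial O}bg$. As $t\downarrow0$, the pairing on the right equals $\int_{\partial O}\int_0^\infty bq\hat w+o(1)$, since $q\in L^1$ and both the cutoff and the Jacobian tend to one. Dividing by $|\log\delta|=\nu|\log\epsilon|$ proves (5.5). $\square$

If $|w|\le1$, then (5.5) gives $\|g\|_\partial\le\kappa$. For $g=g_T$ this reads $c_T\|X_0\|_\partial\le\kappa$, that is, $T\ge T_\partial$. This proves (i).

If $T^*=T_\partial$, then $g_{T^*}=\kappa X_0/\|X_0\|_\partial$ on $\partial O$. Since $\hat u=-\hat w$ takes values in $[-1,1]$,
$$|q|\,|\hat u+V\operatorname{sgn}X_0|=|q|-q\,\hat w\operatorname{sgn}X_0 .$$
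Now (3.1) follows from (5.5) with $b=\mathbf 1_\omega\operatorname{sgn}X_0$. This proves (iii).

### 5.3. Boundary layer controls

We damp the profile $V(r/\tau)$ to move it away from the constraint. A single exponential rate may create a term $r\log r$ in the function produced. Two suitably balanced rates cancel this term.

By Lemma C.1, $k'$ takes both signs on $(0,y_\alpha)$. We can therefore choose an interval $H\subset(0,y_\alpha)$ and $\lambda_2\ge1$ such that
$$\int_0^\infty Vk'+(\lambda_2-1)\int_Hk'=0.$$
Put $\lambda_1=1$, $V_1=V-\mathbf 1_H$, $V_2=\mathbf 1_H$ and $\Psi_j=Q_0(1)V_j$.

The function $\Psi_j$ is the convolution of $k$ with the odd extension of $V_j$. Since $k''$ is a finite measure, $\Psi_j\in W^{2,\infty}$. Since $\int k=0$ and $V_j$ is eventually constant, $\Psi_j$ decays exponentially. Finally, $\Psi_j(0)=0$ and $\Psi_j'(0)=-2\int_0^\infty V_jk'$, so
$$\lambda_1\Psi_1'(0)+\lambda_2\Psi_2'(0)=0.\tag{5.6}$$
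Define
$$R(r)=\frac1{\nu\kappa}\sum_{j=1}^2\int_0^\infty e^{-\lambda_jr/y}\,\Psi_j(y)\,\frac{dy}y .$$

**Lemma 5.3.** *We have $R\in C^1([0,\infty))$ and $R(0)=1$. Also, $R(r)\to0$ as $r\to\infty$.*

*Proof.* Continuity and decay follow from dominated convergence. Using $1/y=\int_0^\infty\phi_s(y)\,ds/s$, the symmetry of $Q_0(1)$ and (5.4), we get
$$\nu\kappa R(0)=\int_0^\infty\langle V,Q_0(1)\phi_s\rangle\frac{ds}s=\nu\langle V,q\rangle=\nu\kappa .$$

For $r>0$,
$$-\nu\kappa R'(r)=\sum_j\lambda_j\int_0^\infty e^{-\lambda_jr/y}\Psi_j(y)\,\frac{dy}{y^2}.$$
The function $\Psi_j(y)/y^2-\Psi_j'(0)\mathbf 1_{(0,1)}(y)/y$ is integrable, so its contribution is continuous up to $r=0$. By (5.6), the remaining terms sum to $\Psi_1'(0)\int_1^{\lambda_2}e^{-rv}\,dv/v$. This is also continuous up to $r=0$. $\square$

For $\Lambda\ge1$ and $b\in C^2(\partial O)$, set
$$W(t)=\sum_je^{-\lambda_j\Lambda\tau}V_j(\cdot/\tau),\qquad w_{b,\Lambda}(t)=\kappa^{-1}J_bW(t).$$

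**Lemma 5.4.** *We have $\|w_{b,\Lambda}(t)\|_\infty\le\kappa^{-1}\|b\|_\partial\,e^{-\Lambda\tau}$. On $(0,T)$, this control produces $J_b[R(\Lambda\,\cdot)]+e$, where*
$$\|e\|_\infty\le C/\Lambda,\qquad[e]\le C.$$
*The constant is independent of $\Lambda$. It is uniform for $b$ in bounded subsets of $C^2(\partial O)$ and $T$ in compact subsets of $(0,\infty)$.*

*Proof.* The first bound holds because $|V_1|+|V_2|=1$ and $\lambda_j\ge1$. By (5.2),
$$Q_0(t)W(t)(r)=t^{-1}\sum_je^{-\lambda_j\Lambda\tau}\Psi_j(r/\tau).$$
Substitute $y=r/\tau$. The integral of this expression over $t>0$ equals $\kappa R(\Lambda r)$, and the integral of its absolute value is bounded uniformly in $r$. The control therefore produces the stated function, with
$$\kappa e=\int_0^TD_b(s)W(s)\,ds-J_b\int_T^\infty Q_0(s)W(s)\,ds=:e_1-e_2 .$$

By (5.3), $\|e_1\|_\infty\le C\int_0^\infty s^{\nu-1}e^{-\Lambda s^\nu}ds\le C/\Lambda$. Using both estimates in (5.3), together with $Q(t)=K(t)A$ on $D(A)$, we also get
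$$t\|Q(t)e_1\|_\infty\le C\int_0^\infty\min\{s^{\nu-1},\,t^{2\nu}s^{-\nu-1}\}\,ds\le Ct^\nu .$$

Each $\Psi_j$ is Lipschitz and vanishes at zero. So $e_2$ vanishes on $\partial O$, and $\|e_2\|_\infty+\|\nabla e_2\|_\infty\le Ce^{-\Lambda T^\nu}\le C/\Lambda$. Lemma 2.1(iii) finishes the proof. $\square$

### 5.4. Proof of Theorem 3.1(ii): the maximum principle

Let $T=T^*>T_\partial$ and $g=g_T$, so that $\|g\|_\partial<\kappa$.

*Some bounded control $w_1$ produces $g$ and satisfies $\limsup_{t\downarrow0}\|w_1(t)\|_\infty<1$.* Choose $b\in C^2(\partial O)$ with $\|b-g\|_\partial<\epsilon$. The continuous function $g-J_bR$ has modulus less than $\epsilon$ on $\partial O$. Hence $g-J_bR=f_1+f_2$, with $f_1\in C_c^\infty(O)$ and $\|f_2\|_\infty<2\epsilon$. With $e$ from Lemma 5.4 for $\Lambda=1$, put
$$w_1=w_{b,1}+L_T(f_1-e)+L_Tf_2 .$$
This control produces $g$. Since $[f_1-e]<\infty$, its upper limit at $t=0$ is at most $(\|g\|_\partial+\epsilon)/\kappa+C\epsilon$. This is less than one for small $\epsilon$.

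*No control with $\|w\|_\infty<1$ produces $g$.* Suppose one did. Its restriction to $(0,T')$ produces $g-\int_{T'}^TQ(t)w(t)\,dt$. Write this function as $g_{T'}-f$. Then $\|f\|_\infty\to0$ as $T'\uparrow T$. So $w+L_{T'}f$ is admissible and produces $g_{T'}$ for some $T'<T$, contradicting minimality.

By (5.1), the map $Q(\cdot)\psi\mapsto\langle g,\psi\rangle$, for $\psi\in D(A)$, is a well-defined functional of norm at most one on a subspace of $L^1((0,T)\times O)$. A Hahn–Banach extension is a control of the same norm that produces $g$. The norm is therefore exactly one. Choose $\psi_j\in D(A)$ such that $p_j=Q(\cdot)\psi_j$ satisfies
$$\|p_j\|_1\le1,\qquad\langle g,\psi_j\rangle\to1 .$$

Applying (5.1) to $L_Tf$ gives $|\langle f,\psi_j\rangle|\le C\|f\|_\infty$, so $\|\psi_j\|_1\le C$. Since $A^{-1}$ is compact on $L^1(O)$, we may assume $A^{-1}\psi_j\to\zeta$ in $L^1(O)$. By (2.1),
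$$p_j\to p:=AQ(\cdot)\zeta\quad\text{in }L^1((\delta,T)\times O)\text{ for every }\delta>0,$$
and $\|p\|_1\le1$. If $p$ were zero, then $\langle g,\psi_j\rangle=\iint w_1p_j$ would have upper limit less than one. Thus $p\ne0$.

We have $A^{-1}\int_0^Tp\,dt=\zeta-S(T)\zeta$. Hence $\zeta=A^{-1}\psi$, with $\psi=\int_0^Tp\,dt+AS(T)\zeta\in L^1(O)$, and $p=Q(\cdot)\psi$.

Let $w$ be any reversed optimal control. Then $|p_j|-wp_j\ge0$, and
$$\iint(|p_j|-wp_j)\le1-\langle g,\psi_j\rangle\to0 .$$
Therefore $wp=|p|$ a.e. Every optimal control satisfies the maximum principle with the same adjoint state $P(t)=Q(T-t)(-\psi)$.

### 5.5. Proof of Theorem 3.1(ii): bang-bang property and uniqueness

It remains to show that $p\ne0$ a.e. The map $t\mapsto Q(t)\psi$ is analytic from $(0,\infty)$ to $L^1(O)$. Its local power series converge absolutely for a.e. $x$, so it has a version that is analytic in $t$ for a.e. $x$.

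Suppose $p$ vanishes on a set of positive measure. Then there is $Z\subset O$ of positive measure such that $\mathbf 1_ZQ(t)\psi=0$ for all $t>0$. Since $Q=-S'$ and $S(t)\to0$ at infinity, $\mathbf 1_ZS(t)\psi=0$ for all $t>0$.

The Laplace transform of $S$ is $z^{\alpha-1}(z^\alpha+A)^{-1}$. Hence $\mathbf 1_Z(z+A)^{-1}\psi=0$ for all $z>0$. By uniqueness of Laplace transforms, $\mathbf 1_Ze^{-sA}\psi=0$ for all $s>0$.

Solutions of the heat equation are real analytic in space, and $O$ is connected. So $e^{-sA}\psi=0$, whence $\psi=0$. This contradicts $p\ne0$ and completes the proof of Theorem 3.1.

### 5.6. Proof of Theorem 3.2(i): genericity

The set is open because $T^*$ is lower semicontinuous and $T_\partial$ is continuous.

If it is not dense, then $T^*=T_\partial$ on some ball that does not contain zero. Let $X_0$ be its center and $2\epsilon$ its radius. By symmetry, we may assume $\max_{\partial O}X_0=\|X_0\|_\partial$.

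Take $\chi_j\in C_c(O)$ with $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise. Each state $X_0+\epsilon\chi_j$ has minimal time $T_\partial(X_0)$. By the closedness property, $X_0+\epsilon$ can be steered to zero at that time. But $T_\partial(X_0)<T_\partial(X_0+\epsilon)$, contradicting Theorem 3.1(i).

### 5.7. Proof of Theorem 3.2(ii): failure on an open set

Let $\mathcal K$ be a bounded open neighborhood of $b_0$ in $C^2(\partial O)$ on which $\|b\|_\partial$ is bounded away from zero. Consider the initial states
$$X_0=J_b[R(\Lambda\,\cdot)]+h,\qquad b\in\mathcal K,\tag{5.7}$$
where $h\in C^1(\overline O)$ vanishes on $\partial O$, $\|h\|_\infty<1/\Lambda$ and $\|\nabla h\|_\infty<1$.

Put $T=T_\partial(X_0)$. Then $c_T\|b\|_\partial=\kappa$, and $T$ stays in a compact subset of $(0,\infty)$. All estimates below are uniform in $b$ and $h$.

By Lemma 5.4, the control $c_Tw_{b,\Lambda}$ is bounded by $e^{-\Lambda\tau}$. It produces $g_T-f$, where
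$$f=c_T(h-e)-B(T)X_0 .$$
Since $\|X_0\|_\infty\le C$, Lemmas 2.1 and 5.4 give $[f]\le C$, independently of $\Lambda$. By elliptic regularity and the decay of $R$,
$$\|B(T)X_0\|_\infty\le C\|A^{-1}X_0\|_\infty\le C\|X_0\|_{n+1}\to0\qquad(\Lambda\to\infty).$$
Thus $\|f\|_\infty\to0$. By Lemma 5.1, we can fix $\Lambda$ so large that
$$\|(L_Tf)(t)\|_\infty\le\tfrac14\min\{1,\Lambda\tau\}\le\tfrac12(1-e^{-\Lambda\tau}),\qquad0<t<T.$$
Indeed, for $\Lambda\tau\le1$ we have $t<T/2$ and use $[f]\le C$. For $\Lambda\tau>1$ we use the smallness of $\|f\|_\infty$.

The control $w=c_Tw_{b,\Lambda}+L_Tf$ produces $g_T$, and $\|w(t)\|_\infty\le\frac12(1+e^{-\Lambda\tau})$. By Theorem 3.1(i), it is optimal. This proves $T^*=T_\partial$ and (3.2).

*The open set.* Let $\mathcal N$ consist of all $X_0\in C^2(\overline O)$ of the form (5.7), for this fixed $\Lambda$. The pair $(b,h)\in C^2(\partial O)\times C^1(\overline O)$ depends linearly and continuously on $X_0$, so $\mathcal N$ is open. It contains $J_{b_0}[\widetilde R(\Lambda\,\cdot)]$ whenever $\widetilde R$ is smooth, $\widetilde R(0)=1$, and $\widetilde R$ is close enough to $R$ in $C^1([0,\Lambda r_0])$. Such functions exist by Lemma 5.3.

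*Nonuniqueness.* For $v\in L^\infty(O)$, the control
$$\mathbf 1_{(T/4,T/2)}\,v-\mathbf 1_{(T/2,T)}\,N_T^{-1}N_{T/2}\,v$$
produces zero. Since $|w|$ is bounded away from one on $(T/4,T)$, adding this control to $w$ preserves admissibility for all small $v$. The optimal set is therefore infinite-dimensional.

*Failure of the maximum principle.* Let $u$ be the control in (3.2). Suppose an optimal control $u'$ satisfies Definition 1, with data $\psi$ and $P$. Apply (5.1) to both reversed controls, with the test function $e^{-\epsilon A}\psi\in D(A)$. This gives $\iint(u-u')\,e^{-\epsilon A}P=0$. Letting $\epsilon\downarrow0$, we obtain $\iint uP=\iint|P|$. Since $|u|<1$ a.e., $P=0$, a contradiction. Theorem 3.2 is proved.

## 6. Conclusions

For **(TP)** with continuous initial states, the scalar condition $T^*>T_\partial$ replaces finite codimensionality, and it cannot be weakened to $T^*\ge T_\partial$. We have not addressed the following questions.

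- Can the states with $T^*=T_\partial$ be characterized directly?
- Does a jump of $X_0$ across an interior hypersurface give the same threshold, with half the jump in place of the boundary value?
- How does the threshold change for the semilinear equations of [15], and can it be incorporated into the general variational framework of [10]?

## Appendix

### Appendix A. Proof of Lemma 2.1

Fix $\theta\in(\pi/2,\pi)$ with $\alpha\theta<\pi/2$. Let $f\in L^\infty(O)$, and let $z=0$ or $|\arg z|\le\alpha\theta$. Then $U=(z+A)^{-1}f$ belongs to $C^1(\overline O)$, vanishes on $\partial O$, and satisfies
$$(1+|z|)\|U\|_\infty+(1+|z|)^{1/2}\|\nabla U\|_\infty\le C\|f\|_\infty.\tag{A.1}$$
For large $|z|$ this is Stewart's estimate [19]; see [13, Section 3.1]. For bounded $z$ it follows from $W^{2,p}$ regularity with $p>n$. By symmetry, the first bound also holds in $L^1(O)$.

Let $\gamma_t$ be the upward contour formed by the arc $\{|z|=1/t,\ |\arg z|\le\theta\}$ and the rays $\{|z|\ge1/t,\ \arg z=\pm\theta\}$. Put
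$$F_m(t)=\frac1{2\pi i}\int_{\gamma_t}e^{zt}z^m(z^\alpha+A)^{-1}dz .$$
Laplace inversion gives $S=F_{\alpha-1}$ and $K=F_0$. Since $A(z^\alpha+A)^{-1}=I-z^\alpha(z^\alpha+A)^{-1}$, Hankel's formula gives $Q=-F_\alpha$ and $AS(t)=c_tI-F_{2\alpha-1}(t)$. By (A.1),
$$\|F_m(t)\|\le Ct^{\alpha-m-1},\qquad\|AF_m(t)\|\le Ct^{-m-1},\qquad\|\nabla F_m(t)f\|_\infty\le Ct^{\nu-m-1}\|f\|_\infty .$$
These bounds prove (2.1), (i) and (ii). Analyticity follows by keeping the contour locally fixed in $t$.

For (iii), extend $f$ by zero. Let $\rho_\tau$ be a standard mollifier supported in the ball of radius $\tau$, and put $f_\tau=\rho_\tau*(f\mathbf 1_{\{d>2\tau\}})\in C_c^\infty(O)$. Since $|f|\le d\,\|\nabla f\|_\infty$,
$$\|f-f_\tau\|_\infty\le3\tau\|\nabla f\|_\infty,\qquad\|Af_\tau\|_\infty\le C\tau^{-1}\|\nabla f\|_\infty.$$
Now apply (2.1) to $Q(t)f=Q(t)(f-f_\tau)+K(t)Af_\tau$. $\square$

### Appendix B. The half-line model

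Let $A_0=-d^2/dr^2$ on $(0,\infty)$ with the Dirichlet condition. The operator $(z+A_0)^{-1}$ has kernel $(e^{-\sqrt z|r-s|}-e^{-\sqrt z(r+s)})/(2\sqrt z)$. So, for $|\arg z|\le\alpha\theta$, the function $U=(z+A_0)^{-1}f$ satisfies
$$|z|\,\|U\|_p+|z|^{1/2}\|U'\|_p\le C\|f\|_p,\qquad p=1,\infty.\tag{B.1}$$
Define $K_0$ and $Q_0$ by the contour integrals of Appendix A, with $A_0$ in place of $A$. This gives (5.2), with
$$k(y)=-\frac1{4\pi i}\int_{\gamma_1}e^zz^\nu e^{-z^\nu|y|}\,dz .$$
The kernel $k$ is even, continuous, and smooth on $[0,\infty)$. There it decays exponentially, as do its derivatives. Also $\int k=\hat k(0)=0$, and Hankel's formula gives
$$k'(0+)=\frac1{2\Gamma(-\alpha)}<0.\tag{B.2}$$

**Lemma B.1.** *Both statements in (5.4) hold. In particular, $q\in L^1(0,\infty)$.*

*Proof.* The identity $Q_0(t)\phi_s=-K_0(t)\phi_s''$ gives $\|Q_0(t)\phi_s\|_1\le Ct^{-1}\tau^2/s^2$. The estimate $\|k(\cdot-a)-k(\cdot+a)\|_1\le2a\|k'\|_1$ gives $\|Q_0(t)\phi_s\|_1\le Ct^{-1}s/\tau$. So the integral in (5.4) converges in $L^1$.

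By scaling, it suffices to evaluate it at $t=1$. Its value at $y$ is
$$\int_0^\infty\frac{k(y-r)-k(y+r)}r\,dr=\lim_{N\to\infty}\frac2\pi\int_0^\infty\hat k(\xi)\sin(y\xi)\int_0^N\frac{\sin(r\xi)}r\,dr\,d\xi=\nu q(y).$$
The last step uses dominated convergence and $\hat k(\xi)=O(\xi^{-2})$. $\square$

**Lemma B.2.** *The estimates (5.3) hold for $f\in L^\infty(0,\infty)$ and $0<t\le T_0$, with $C=C(T_0)\|b\|_{C^2(\partial O)}$.*

*Proof.* Put $\chi=J_b1$ and $U=(z+A_0)^{-1}f$. Then $J_bU\in D(A)$ and $(z+A)J_bU=J_bf-\rho$, where
$$\rho=(2\nabla\chi\cdot\nabla d+\chi\Delta d)\,U'(d)+(\Delta\chi)\,U(d).$$
By (B.1), $\|\rho\|_p\le C|z|^{-1/2}\|f\|_p$ for $|z|\ge T_0^{-\alpha}$. Therefore
$$(z+A)^{-1}J_bf-J_b(z+A_0)^{-1}f=(z+A)^{-1}\rho$$
has norm at most $C|z|^{-3/2}\|f\|_p$, and its image under $A$ has norm at most $C|z|^{-1/2}\|f\|_p$. Replace $z$ by $z^\alpha$ and insert these bounds in the contour integrals for $Q$ and $Q_0$. $\square$

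### Appendix C. Signs of the profiles

We use three published facts. First, there is a positive random variable $\mathbf M$ with $\mathbb E\,e^{-\lambda\mathbf M}=E_\alpha(-\lambda)$. Second, $\mathbf M$ has the law of an independent product $\mathbf L_1^{1-\alpha}\mathbf K$, where $\mathbf L_1$ is a unit exponential variable and $\mathbf K$ has an increasing density on a bounded interval $(0,e^{z_0})$; see [8] and [18, (3.1) and Proposition 1]. Third, convolution with a log-concave density preserves unimodality [7].

*Proof of Lemma 2.2.* Let $\mathbf L$ be a unit exponential variable, and let $\mathbf B$ have density $\frac12(1-s)^{-1/2}$ on $(0,1)$. Take $\mathbf L,\mathbf B,\mathbf M$ independent. We have $\hat k(\xi)=\alpha\,\mathbb E[\mathbf M\xi^2e^{-\mathbf M\xi^2}]$. Dawson's integral gives, for $m>0$,
$$\int_0^\infty e^{-m\xi^2}\sin(y\xi)\,d\xi=\frac y{2m}\,\mathbb E\,e^{-\mathbf By^2/(4m)}.$$
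Differentiating twice in $y$ and averaging in $m$, we obtain
$$q=-(yF)'',\qquad F(y)=\mathbb E\,e^{-\mathbf By^2/(4\mathbf M)}.\tag{C.1}$$
In particular, $q$ is analytic on $(0,\infty)$. Since $yF'(y)\to0$ at both ends, $\int_0^\infty q=1$.

The function $f=-F'$ is the density of $2(\mathbf{LM}/\mathbf B)^{1/2}$, and $yq=(y^2f)'$. With $y=2e^{z/2}$, we have $y^2f(y)=4e^{z/2}\varrho(z)$, where $\varrho$ is the density of the independent sum
$$\log\mathbf K-\log\mathbf B+\log\mathbf L+(1-\alpha)\log\mathbf L_1.$$
Thus $e^{z/2}\varrho$ is the convolution of the four densities, each multiplied by $e^{z/2}$. All four factors are integrable.

The first factor increases on $(-\infty,z_0)$ and vanishes beyond $z_0$. The second vanishes for $z<0$ and equals $\frac12e^{-z/2}(1-e^{-z})^{-1/2}$ for $z>0$, where it decreases. Their convolution is therefore nondecreasing before $z_0$ and nonincreasing after it. The other two factors are log-concave.

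Hence $e^{z/2}\varrho$ is integrable and unimodal. Let $y_\alpha$ correspond to its mode. Then $q\ge0$ before $y_\alpha$ and $q\le0$ after it. The zeros of $q$ are isolated, by analyticity. $\square$

**Lemma C.1.** *The function $k'$ takes both signs on $(0,y_\alpha)$.*

*Proof.* By (B.2), $k'$ is negative near zero. Put $\mathbf Y=y^2/(4\mathbf M)$ and
$$m_s(y)=\mathbb E\big[\mathbf Y^s(\tfrac32-\mathbf Y)e^{-\mathbf Y}\big].$$
Fourier inversion of the formula for $\hat k$, and differentiation of (C.1), give
$$-k'(y)=\frac{2\alpha}{\sqrt\pi\,y^2}\,m_{3/2}(y),\qquad q(y)=\frac4y\,\mathbb E\,m_1(y\sqrt{\mathbf B}).$$
Since $(\sqrt{\mathbf Y}-\sqrt{3/2})(\frac32-\mathbf Y)<0$ almost surely, we have $m_{3/2}<\sqrt{3/2}\;m_1$.

Suppose $k'\le0$ throughout $(0,y_\alpha)$. Then $m_{3/2}\ge0$ there, so $m_1>0$ there. As $0<\mathbf B<1$ almost surely, this gives $q(y_\alpha)>0$. But $q(y_\alpha)=0$ by Lemma 2.2 and continuity, a contradiction. $\square$
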